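\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{On the optimal order of the gap between minimal sufficient
statistics and Halting information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a string $x$ of length $n$, let $l_c(x)$ be the least prefix complexity
of a finite set, semimeasure or prefix-free function that gives a two-part
description of $x$ within $c$ bits of the optimum. Bauwens showed that
$l_c(x)$ can exceed the $m$-depth of $x$ and its Halting information $I(x;H)$
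by a small linear term. Here, for all $0\leq a<b\leq 1$, the largest fixed
slack $c$ at which arbitrarily long strings can have $I(x;H)=(a+o(1))n$ and
$l_c(x)\geq(b-o(1))n$ is determined within an additive constant. It is a
complexity of the interval $(a,b)$ relative to the second jump $\mathbf 0''$.
Two consequences hold for every large fixed $c$. The worst-case gap, divided by
$n$, has upper limit $\Theta(2^{K''(c)-c})$, where $K''$ is prefix complexity
relative to $\mathbf 0''$. Moreover, there are infinitely many strings whose
minimal sufficient statistics have linear complexity but contain only $o(n)$
bits of Halting information.
\\[5pt]
\textsc{Keywords:} sufficient statistic -- $m$-depth -- sophistication --
Halting problem -- limit complexity -- Busy Beaver function
\end{abstract}

\section{Introduction}

A model for a binary string $x$ is a sufficient statistic with slack $c$ if
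describing the model, and then $x$ within the model, costs at most $K(x)+c$
bits \cite{GTV}. The least complexity $l_c(x)$ of such a model has been
proposed as the amount of meaningful information in $x$ \cite{meaningful}.

With a slack that is logarithmic in the length $n$ of $x$, this quantity is
well understood. The standard models that attain it are essentially initial
segments of the Halting probability \cite{GTV,VV,VS}, and it agrees with Busy
Beaver logical depth up to $O(\log n)$ changes of value and slack
\cite[Theorem 1]{ABST}. A slack logarithmic in the $m$-depth already allows a
statistic whose complexity is about the $m$-depth
\cite[Proposition 3]{msoph}.

For a constant slack the correspondence fails. Bauwens
\cite[Proposition 5.1]{source} constructed strings whose Halting information
$I(x;H)$ is at most their $m$-depth $k$ plus a constant, and for which $l_c(x)$
exceeds a given power of $k$, or exceeds $k+\nu n$ for some $\nu>0$; see also
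\cite[Theorem 5]{ABST}. The coefficient $\nu$ obtained there is at most of
order $2^{-c}$, and no bound on the best possible $\nu$ is given. Bauwens calls
the result partial, because most of the statistic in his linear example is
still Halting information.

This paper determines which linear separations are possible. For each interval
$(a,b)\subseteq[0,1]$ a complexity $\kappa(a,b)$ relative to $\mathbf 0''$ is
defined. Theorem \ref{th:main} states that arbitrarily long strings with
$$
 I(x;H)=(a+o(1))n \qquad\text{and}\qquad l_c(x)\geq(b-o(1))n
$$
exist if $c\leq\kappa(a,b)-O(1)$, and do not exist if $c\geq\kappa(a,b)+O(1)$.
The same holds with $m$-depth in place of $I(x;H)$, and for set, probabilistic
and functional models. Let $K''$ and $B''$ be prefix complexity and the prefix
Busy Beaver function relative to $\mathbf 0''$. For each large fixed $c$, the
following is obtained.
\begin{itemize}
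\item The best coefficient $\nu$ that works for infinitely many strings is
$\Theta(2^{K''(c)-c})$ (Corollary \ref{cor:rate}). It exceeds $2^{-c}$ by a
factor that tends to infinity with $c$.
\item A minimal sufficient statistic can have linear complexity while only a
vanishing fraction of it is Halting information. Among strings with
$I(x;H)=o(n)$, the best linear coefficient is $1/B''(c\pm O(1))$
(Corollary \ref{cor:noise}).
\item The power of the $m$-depth in Bauwens' result can be replaced by any
function, computable or not (Proposition \ref{prop:constant}).
\end{itemize}
The last section adds a complement. A sufficient statistic that remains nearly
minimal among probabilistic models when the slack grows by a suitable constant
has a shortest program that is equivalent, within constant bounds, to an
initial segment of the Halting sequence.

Several ideas are borrowed. The strings are obtained as in \cite{source}, by
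stopping the enumeration of the Halting probability slightly below its limit,
so that the depth is hard to guess from the string. Models are obtained by
cutting enumerations into blocks, as in \cite{GTV,VV}; Vovk \cite{Vovk}
recently did this with constant precision when the complexity bound is a
computable function of $K(x)$. Lemma \ref{lem:limit} combines the method of
acceptable operations of \cite{BMSV} with a first-fit bound of the kind proved
in \cite{GL}. The main new step is Lemma \ref{lem:packing}, which treats all
intervals and all slacks simultaneously.

\section{Definitions and notation}

Background on Kolmogorov complexity can be found in \cite{LV}. An optimal
prefix-free interpreter $\Phi$ is fixed. It accepts a condition and an oracle,
and its domain is prefix-free for each choice of these. The length of a program
$p$ is $|p|$. A program that halts within $t$ steps has length at most $t$.
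Logarithms are binary. The relations $\leq^+$, $\geq^+$ and $=^+$ hold up to
an additive constant that depends on none of the parameters.

Let $H$ be the Halting set, and let $H'=\mathbf 0''$ be the set of indices of
machines that halt with oracle $H$. As in \cite{source}, the length $n$ of the
data is given to $\Phi$ as a condition. Thus $K(z)$, its version $K_t(z)$ with
time bound $t$, and its version $K^H(z)$ with oracle $H$ are conditional on
$n$. The condition is displayed only when several lengths are compared. Let
$$
 I(z;H)=K(z)-K^H(z),\qquad \lambda=\lceil\log n\rceil .
$$
In contrast, $K''(z)$ is prefix complexity with oracle $H'$ and \emph{no}
condition, and $B''(c)=\max\{M:K''(M)\leq c\}$.

Let $A_s$ be the set of indices of machines that halt with oracle $H$ within
$s$ steps, asking only about numbers below $s$. It is decidable from $s$ and
$H\cap[0,s)$. The sets $A_s$ increase to $H'$. Hence a finite computation with
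oracle $H'$ is reproduced with oracle $A_s$ for all large $s$.

The coding theorem is used in the following form. If $\mu\geq0$ is lower
semicomputable from $n$ and $\sum_z\mu(z)=O(1)$, then
$K(z)\leq^+-\log\mu(z)$. Let $M_d$ be the number of $z$ with $K(z)\leq d$.
Kraft's inequality gives the first of the bounds
\begin{equation}\label{eq:count}
 \sum_{d\geq0}2^{-d}M_d\leq2,\qquad M_d\leq2^{d-K(d)+O(1)},
\end{equation}
and the coding theorem then gives the second. These facts also hold for $K^H$
and $K''$, with the corresponding oracles.

\section{$m$-depth}

\begin{definition}[\cite{source,msoph}]
Let $\Omega_t$ be the sum of $2^{-|p|}$ over the programs $p$ that output an
$n$-bit string within $t$ steps, and let $\Omega=\lim_t\Omega_t$. For
$x\in\bits^n$ and $e\geq 0$ let
$$
 t_k=\min\{t:\Omega-\Omega_t\leq2^{-k}\},\qquad
 k_e(x)=\min\{k\geq 0:K_{t_k}(x)\leq K(x)+e\}.
$$
The number $k_e(x)$ is the \emph{$m$-depth} of $x$ with slack $e$.
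\end{definition}

Clearly $k_e(x)\leq k_0(x)\leq K(x)+1\leq^+n$. Let $\omega_k$ be the largest
integer strictly below $2^k\Omega$, and let $\tau_k$ be the first $t$ with
$\Omega_t>2^{-k}\omega_k$. Then $0\leq\omega_k<2^k$ and
$\Omega-\Omega_{\tau_k}<2^{-k}$, so $\tau_k\geq t_k$. The next lemma collects
known facts \cite{source,msoph} in the form needed here.

\begin{lemma}\label{lem:depth}
There is a constant $\alpha$ such that the following holds.
\begin{enumerate}[(a)]
\item For $k\leq n$: $K(\tau_k)\leq k+O(\log n)$. For $k<n$:
$K(\omega_k,k)\geq^+k$.
\item Let $k+\alpha\leq n$. If $T$ is the running time of a halting program of
length at most $k$, or if $K(T)\leq k$, then $T<t_{k+\alpha}$.
\item $k_0(x)-2\log(k_0(x)+1)\leq^+I(x;H)$. In particular,
$k_e(x)\leq I(x;H)+O(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pair $\omega_k,k$ computes $\tau_k$. For $k<n$ it therefore computes
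the first $z\in\bits^n$ with $K_{\tau_k}(z)>k$. No program of length at most
$k$ outputs an $n$-bit string after time $\tau_k$, so $K(z)>k$.

(b) In both cases $K(T)\leq^+k$. For a suitable $\alpha$, the first
$z\in\bits^n$ with $K_T(z)\geq n$ thus has $K(z)<k+\alpha\leq n$. Its shortest
program halts after time $T$, so $\Omega-\Omega_T>2^{-k-\alpha}$.

(c) The oracle $H$ computes all $t_k$. For each $k\geq1$ and each program $p$
that outputs an $n$-bit string after time $t_{k-1}$, give this string the
weight $k^{-2}2^{k-1-|p|}$. The total weight is at most $\sum_kk^{-2}$. If
$k=k_0(x)\geq1$, a shortest program for $x$ halts after time $t_{k-1}$, and so
$K^H(x)\leq^+K(x)-k+2\log k$. If $k_0(x)=0$, use $I(x;H)\geq^+0$.
\end{proof}

\section{Algorithmic sufficient statistics}

A \emph{model} $Z$ is a finite object of one of three types. Each comes with a
code length $L_Z(x)$, which is infinite if the model does not cover $x$.
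\begin{itemize}
\item A set $S\subseteq\bits^n$, with $L_S(x)=\log|S|$ for $x\in S$.
\item A rational-valued semimeasure $P$ on $\bits^n$, with $L_P(x)=-\log P(x)$.
\item A function $F$ from a finite prefix-free set to $\bits^n$, with
$L_F(x)=\min\{|q|:F(q)=x\}$.
\end{itemize}
In all cases $2^{-L_Z}$ is a rational-valued semimeasure computable from
$Z$.\footnote{Theorem \ref{th:main} is unaffected if semimeasures, and
prefix-free functions with decidable domain, are given by programs instead of
tables. Such a program yields a table of lower approximations with error
$2^{-3n}$, or of the values on arguments of length at most $3n$. This increases
code lengths below $2n$ by at most one.}

\begin{definition}
A model $Z$ is a \emph{$c$-sufficient statistic} of $x$ if
$$
 K(Z)+L_Z(x)\leq K(x)+c .
$$
For a fixed type of model, $l_c(x)$ is the least $K(Z)$ of such a model, with
$\min\emptyset=\infty$. A model that attains it is \emph{minimal}.
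\end{definition}

A set can be converted to its uniform distribution, and a semimeasure to its
Shannon--Fano code, with a constant loss in complexity and code length. Upper
bounds are therefore proved for sets, and lower bounds for all types at once.
The set $\{x\}$ shows that $l_c(x)\leq^+n$ once $c$ exceeds a constant.

\begin{lemma}\label{lem:SS}
If $Z$ is a $c$-sufficient statistic of $x$, then
$$
 K(x,K(Z))\leq^+K(x)+c\qquad\text{and}\qquad I(Z;H)\leq^+I(x;H)+c .
$$
\end{lemma}

\begin{proof}
For each program $p$ that outputs a model $Z'$ and each $z\in\bits^n$, give the
pair $(z,|p|)$ the weight $2^{-|p|-L_{Z'}(z)}$. The total is at most $1$, and
the coding theorem gives the first claim. The second follows from
$K^H(x)\leq^+K^H(Z)+L_Z(x)$ and $L_Z(x)\leq K(x)+c-K(Z)$.
\end{proof}

The complexity of an interval is now defined. With any oracle, the machine with
index $g$ is regarded as generating a finite or infinite sequence
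$[0,1]=J_0\supseteq J_1\supseteq\cdots$ of nonempty closed intervals with
rational endpoints. Single points are allowed. An output that is not such a
subinterval of the current interval is ignored.

\begin{definition}
Let $0\leq a<b\leq1$ be reals. The index $g$ \emph{locates} the open interval
$(a,b)$ if, with oracle $H'$, it generates some interval contained in $(a,b)$.
Let
$$
 \kappa(a,b)=\min\{K''(g):g\text{ locates }(a,b)\}.
$$
\end{definition}

For example, $\kappa(a,b)\leq^+K''(\rho)$ for every rational $\rho\in(a,b)$.
The machine need not know when it has entered $(a,b)$, so $\kappa$ is also
bounded on the intervals that contain $1/\sqrt2$.

\begin{theorem}\label{th:main}
There is a constant $\gamma$ such that the following holds for each type of
model, all reals $0\leq a<b\leq1$, and all integers $c,e\geq0$.
\begin{enumerate}[(i)]
\item If $c\leq\kappa(a,b)-\gamma$, there is a sequence of strings $x$, with
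lengths $n\to\infty$, along which
$$
 \frac{I(x;H)}n\to a,\qquad\frac{k_e(x)}n\to a,\qquad
 \liminf\frac{l_c(x)}n\geq b .
$$
\item If $c\geq\kappa(a,b)+e+\gamma$, there is an $\varepsilon>0$ such that for
all large $n$ and all $x\in\bits^n$,
$$
 \min\{I(x;H),k_e(x)\}\leq(a+\varepsilon)n
 \quad\Longrightarrow\quad l_c(x)\leq(b-\varepsilon)n .
$$
\end{enumerate}
\end{theorem}

Part (i) is proved in Section \ref{sec:lower} and part (ii) in Section
\ref{sec:upper}.

\section{A minimal sufficient statistic can skip an interval of complex
numbers}\label{sec:lower}

The basic construction concerns a single length.

\begin{proposition}\label{prop:skip}
There is a constant $\gamma_1$ with the following property. Let
$n\geq\gamma_1$, $c\geq0$ and $0\leq k\leq h\leq n-4\lambda$ be integers, and
suppose that
$$
 K^H(j)>c+\gamma_1\quad\text{for all integers }j\in[k,h].
$$
Then there is an $x\in\bits^n$ such that, for all three types of model,
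$$
 l_c(x)>h,\qquad k_\lambda(x)>k,\qquad I(x;H)\leq^+k+K(k,h,c)-c .
$$
\end{proposition}

The plan is as follows. A point $y$ is chosen within distance about $2^{-k}$
below $\Omega$. When $\Omega_t$ passes it, $y$ is encoded in a string $x$ that
has no short description so far. All models of complexity at most $k$ have
appeared by then, so none of them is sufficient. By Lemma \ref{lem:SS}, a
sufficient statistic of complexity $j\in[k,h]$ would give a short description
of the pair $(y,j)$. It is therefore enough to find many $y$ for which no such
pair has a short description. Lemmas \ref{lem:packing} and \ref{lem:pierce}
show that this can fail only on intervals containing a number that is simple
relative to $H$.

Let $n$ be large enough that $\lambda\geq\alpha$ and $n\geq4\lambda$. Put
$$
 N=n-3\lambda,\qquad Y=\{0,\dots,2^N-1\},\qquad\omega=\omega_N,\qquad
 w_k=2^{N-k-\alpha}.
$$
For $v\in Y$, an interval of integers $D=[k,h]\subseteq[0,n-4\lambda]$ and an
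integer $d\geq0$, let
\begin{align*}
 W_k(v)&=\{y\in Y:v-w_k<y\leq v\},\\
 G(D,d)&=\{y\in Y:K(y,j)>N+d\text{ for all }j\in D\}.
\end{align*}
The interval $D$ is called \emph{$d$-blocked at $v$} if
\begin{equation}\label{eq:blocked}
 |G(D,d)\cap W_k(v)|<2^{d-K(k,h,d)}\,w_k .
\end{equation}
As $K$ is approximated from above, the left side decreases and the right side
increases. Being blocked is thus an enumerable property, given $n$. Let
$r_d(v)$ be the largest number of pairwise disjoint intervals that are
$d$-blocked at $v$.

\begin{lemma}\label{lem:packing}
$\sum_{d\geq 0}2^{-d}r_d(\omega)=O(1)$.
\end{lemma}

\begin{proof}
Let $R(v)=\sum_d2^{-d}r_d(v)$. First the average of $R$ over $Y$ is bounded.
Let $E(D,d)$ be the set of those $v\in G(D,d)$ at which $D=[k,h]$ is
$d$-blocked. Cut $Y$ into consecutive pieces of size $w_k$. If $v$ is the last
element of $E(D,d)$ in a piece, then all elements of $E(D,d)$ in this piece
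belong to $G(D,d)\cap W_k(v)$. Applying \eqref{eq:blocked} to each piece gives
\begin{equation}\label{eq:exception}
 |E(D,d)|\leq2^{N+d-K(k,h,d)} .
\end{equation}
If $D$ is $d$-blocked at $v$ and $v\notin E(D,d)$, then $D$ contains a $j$ with
$K(v,j)\leq N+d$. Disjoint intervals give different $j$. Consequently,
$$
 r_d(v)\leq|\{j:K(v,j)\leq N+d\}|+|\{D:v\in E(D,d)\}| .
$$
Summing, and using \eqref{eq:count} and \eqref{eq:exception},
$$
 \sum_{v\in Y}2^{-N}R(v)\leq\sum_d2^{-N-d}M_{N+d}+\sum_{k,h,d}2^{-K(k,h,d)}
 \leq3 .
$$
The function $R$ is lower semicomputable from $n$, so
$K(v)\leq^+N-\log R(v)$. Since $N$ is computable from $n$, Lemma
\ref{lem:depth}(a) gives $K(\omega)\geq^+N$. Hence $R(\omega)=O(1)$.
\end{proof}

\begin{lemma}\label{lem:pierce}
Every interval that is $d$-blocked at $\omega$ contains a $j$ with
$K^H(j)\leq^+d$.
\end{lemma}

\begin{proof}
From $n$ and $d$, the oracle $H$ computes $\omega$ and the finite list of
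intervals that are $d$-blocked at $\omega$. Select an interval in the list with
least right endpoint, mark this endpoint, delete all intervals containing it,
and repeat. Every interval of the list contains a mark. The selected intervals
are disjoint, so there are at most $r_d(\omega)$ marks. Give each mark the
weight $2^{-d}$, and do this for all $d$. The total weight is bounded by Lemma
\ref{lem:packing}, and the coding theorem relative to $H$ applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:skip}]
For $0\leq y\leq\omega$, let $t(y)$ be the first $t$ with $\Omega_t>2^{-N}y$.
Let $x(y)$ be the first $z\in\bits^n$ such that
\begin{itemize}
\item $z$ differs from $x(0),\dots,x(y-1)$;
\item $K_{t(y)}(z)\geq n-2$;
\item $|p|+L_Z(z)\geq n-2$ whenever a program $p$ outputs a model $Z$ within
$t(y)$ steps.
\end{itemize}
These conditions exclude fewer than $2^N$, $2^{n-2}$ and $2^{n-2}$ strings
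respectively; for the last one, sum $2^{-|p|-L_Z(z)}$ over $p$ and $z$. So
$x(y)$ exists. Given $n$, the map $y\mapsto x(y)$ is partial computable and
injective, and hence has a partial computable inverse. In particular
$K(x(y))\leq^+N$. By Lemma \ref{lem:SS} there is a constant $\alpha'\geq 0$,
independent of $c$, $k$ and $h$, such that every $c$-sufficient statistic $Z$
of $x(y)$ satisfies
\begin{equation}\label{eq:reveal}
 K(y,K(Z))\leq N+c+\alpha' .
\end{equation}

Let $d=c+\alpha'$ and $D=[k,h]$. If $\gamma_1$ is large enough, Lemma
\ref{lem:pierce} shows that $D$ is not $d$-blocked at $\omega$. The set
$G(D,d)\cap W_k(\omega)$ then has at least $2^{d-K(k,h,d)}w_k>0$ elements. By
Kraft's inequality one of them, say $y$, satisfies
$$
 K^H(y)\geq N-k-\alpha+d-K(k,h,d).
$$
Let $x=x(y)$. Since $K(x)\leq^+N$ and $K^H(x)\geq^+K^H(y)$, the bound on
$I(x;H)$ follows.

Because $y\in W_k(\omega)$,
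$$
 \Omega-2^{-N}y\leq2^{-N}(\omega+1-y)\leq2^{-k-\alpha},
$$
and so $t(y)\geq t_{k+\alpha}$. For $n\geq\gamma_1$ this gives
$K_{t_k}(x)\geq n-2>K(x)+\lambda$, that is, $k_\lambda(x)>k$.

Finally, let $Z$ be a $c$-sufficient statistic of $x$. From
$c+\gamma_1<K^H(k)\leq^+\lambda$ one gets $c\leq\lambda$, and therefore
$K(Z)+L_Z(x)\leq n-2\lambda+O(1)<n-2$. By the choice of $x(y)$, a shortest
program for $Z$ runs for more than $t(y)\geq t_{k+\alpha}$ steps. Lemma
\ref{lem:depth}(b) gives $K(Z)>k$. Since $y\in G(D,d)$, inequality
\eqref{eq:reveal} gives $K(Z)\notin[k,h]$. Hence $K(Z)>h$.
\end{proof}

To apply the proposition, lengths are needed at which a given real interval is
free of simple numbers. The next lemma provides them. It is a version for
intervals of a theorem on limit complexities \cite[Theorem 2.2]{BMSV}.

\begin{lemma}\label{lem:limit}
Let $J\subseteq[0,1]$ be a closed interval with rational endpoints. Suppose that
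for all large $n$ there is a $j$ with $j/n\in J$ and $K^H(j|n)\leq d$. Then
some index $g$ with $K''(g)\leq^+d$ generates, with oracle $H'$, an interval
contained in $J$.
\end{lemma}

\begin{proof}
A single $H'$-computable process handles all $J$ and $d$. A \emph{request} is a
triple $(J,d,n_0)$, with $J$ a nonempty closed rational subinterval of $[0,1]$.
A \emph{witness at $n\geq1$} for a finite set of requests is a semimeasure
$\mu$ on $\{0,\dots,n\}$ such that
\begin{itemize}
\item $\mu(j)\geq2^{-K^H(j|n)}$ for all $j\leq n$;
\item for each request $(J,d,n_0)$ in the set with $n_0\leq n$, there is a $j$
with $j/n\in J$ and $\mu(j)\geq2^{-d}$.
\end{itemize}
The set is \emph{consistent} if it has a witness at every $n$. The empty set is
consistent. There is no witness at $n$ exactly if, for each of the finitely
many ways to choose points for the requests with $n_0\leq n$, the pointwise
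maximum of the required lower bounds has sum greater than $1$. This property is
enumerable relative to $H$, so $H'$ decides consistency.

Go through all requests in a computable order, and accept a request if it is
consistent together with those already accepted. If $J,d$ satisfy the
hypothesis of the lemma for all $n\geq n_0$, then $(J,d,n_0)$ puts no new
constraint on a witness. This request is therefore accepted.

For each $d$, the intervals of the accepted requests with this $d$ are sorted
into classes $1,2,\dots$ as they arrive. Let $C_i$ be the intersection of the
intervals currently in class $i$. A new interval is put in the first class
whose $C_i$ it meets. If there is none, it opens a new class. The $C_i$ are thus
nonempty and pairwise disjoint.

The number of classes is now bounded. Fix a stage of the process, an $n$ above
all $n_0$ accepted so far, and a witness $\mu$ at $n$. Every accepted interval
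of level $d$ meets the set $Q_d=\{j/n:\mu(j)\geq2^{-d}\}$. At most $|Q_d|$ of
the $C_i$ meet $Q_d$. Suppose that $C_i$ and $C_{i'}$, with $i<i'$, lie in the
same component of $[0,1]\setminus Q_d$. By symmetry, assume that $C_i$ is on
the left. Some interval $J'$ in class $i'$ has the same right endpoint as
$C_{i'}$. It meets $Q_d$, necessarily to the left of the component, and so it
contains $C_i$. But then $J'$ would have been put in class $i$ or an earlier
class. Hence each component contains at most one $C_i$.

There are thus at most $2|Q_d|+1$ classes of level $d$, and none if $Q_d$ is
empty. Give the pair $(d,i)$ the weight $2^{-d}$ when class $i$ of level $d$ is
opened. At every stage the total weight is at most
$$
 3\sum_d2^{-d}|Q_d|\leq6\sum_j\mu(j)\leq6 .
$$
So $K''(d,i)\leq^+d$ for every class that is opened. Take the class that
receives $J$, and let $g$ generate the successive values of its $C_i$. This
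index is computable from $(d,i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Take rationals $a<a'<b'<b$. If $\gamma$ is large enough, Lemma \ref{lem:limit}
shows that there are infinitely many $n$ with $K^H(j|n)>c+\gamma_1$ for all
integers $j\in[a'n,b'n]$. For a large such $n$, with $\lambda\geq c,e$, apply
Proposition \ref{prop:skip} to $k=\lceil a'n\rceil$ and $h=\lfloor b'n\rfloor$.
Together with Lemma \ref{lem:depth}(c), this gives an $x$ with $l_c(x)\geq b'n$
and
$$
 a'n\leq k_e(x)\leq I(x;H)+O(\log n)\leq a'n+O(\log n).
$$
Now let $a'\to a$ and $b'\to b$, choosing a larger $n$ each time.
\end{proof}

\section{Sufficient statistics above the $m$-depth}\label{sec:upper}

The converse rests on two observations. Any number somewhat above the $m$-depth
that is cheap to describe bounds the complexity of a sufficient statistic.
Also, the running time of a program for $x$ may be used in this description
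without cost. For a deep string this time reveals $H$ below $n$, and thereby
approximates $H'$. This explains why the second jump appears in both halves of
the theorem.

\begin{lemma}\label{lem:blocks}
Suppose that an algorithm computes from $n$ and $t$ the table of a function
$V_t$, with finite prefix-free domain and values in $\{0,\dots,n\}$. There is a
constant $\gamma_2$, depending only on the algorithm, with the following
property. Let $n\geq2$, let $p$ output $x\in\bits^n$ with running time
$t\leq t_k$, and let
$$
 V_t(q)=j\geq k+\gamma_2\log n,\qquad m=|p|+|q|\leq2n .
$$
Then some set $S\ni x$ has $K(S)\leq j+\gamma_2$ and
$K(S)+\log|S|\leq m+\gamma_2$.
\end{lemma}

\begin{proof}
If $m\leq j$, take $S=\{x\}$. Assume that $j<m$.

For all $j'<m'$, list the pairs $(p',q')$ such that $|p'|+|q'|=m'$, the program
$p'$ outputs an $n$-bit string with some running time $t'$, and
$V_{t'}(q')=j'$. Order each list by $t'$, and break ties lexicographically. A
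pair occurs in at most one list. By two applications of Kraft's inequality, the
sum of $2^{-|p'|-|q'|}$ over all listed pairs is at most $1$.

Cut the list for $(j',m')$ into consecutive blocks of $2^{m'-j'}$ pairs.
Whenever a block is completed, give the set of its outputs the weight
$2^{-j'}$. The total weight over all lists is at most $1$. So if $(p,q)$ lies
in a complete block, the set $S$ of outputs of this block has $K(S)\leq^+j$.

Otherwise $(p,q)$ lies in a block that is never completed. Let $S$ be the set
of outputs of the pairs in this block with running time at most $\tau_k$. It
contains $x$, because $t\leq t_k\leq\tau_k$. It is computable from $\tau_k$,
$j$ and $m$: generate the list up to time $\tau_k$ and take its incomplete
block. By Lemma \ref{lem:depth}(a), $K(S)\leq k+O(\log n)\leq j$ for large
$\gamma_2$.

In both cases $\log|S|\leq m-j$, which finishes the proof.
\end{proof}

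\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Let $g$ locate $(a,b)$, and let $q$ be an $H'$-program for $g$ of length
$\kappa(a,b)$. Let $[a',b']\subseteq(a,b)$ be an interval generated by $g$.
Choose $\varepsilon>0$ with $a+3\varepsilon<a'$ and $b'<b-2\varepsilon$.

Let $n$ be large and let $x$ satisfy the assumption of the implication. By
Lemma \ref{lem:depth}(c), $k=k_e(x)\leq(a+2\varepsilon)n$. Take a program $p$
for $x$ with $|p|\leq K(x)+e$ and running time $t\leq t_k$.

If $k\leq2\lambda$, apply Lemma \ref{lem:blocks} to the function that maps the
empty string to $\lceil\sqrt n\rceil$. This gives an $(e+O(1))$-sufficient set
of complexity at most $\sqrt n+O(1)$, which is enough.

Suppose that $k>2\lambda$. Then $t>t_{2\lambda}$, by minimality of $k$. Fix an
enumeration of $H$, and let $T$ be the first time at which all elements of $H$
below $n$ have appeared. It is determined by the number of these elements, so
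$K(T)\leq^+\lambda$. By Lemma \ref{lem:depth}(b), $T<t_{2\lambda}<t$.

For any $t'$, define $A_{n,t'}$ in the same way as $A_n$, with $H$ replaced by
its part enumerated in $t'$ steps. Define $V_{t'}(q')$ if $\Phi$, with oracle
$A_{n,t'}$ and no condition, halts on $q'$ within $n$ steps. In that case, run
the index that it outputs for $n$ steps with the same oracle, let $\rho$ be the
left endpoint of the last interval generated, and put
$V_{t'}(q')=\lceil\rho n\rceil$. This algorithm is as required in Lemma
\ref{lem:blocks}, and does not depend on $a,b,c,e$.

Since $t>T$, one has $A_{n,t}=A_n$. For all large $n$, this oracle reproduces
within $n$ steps the computation of $g$ from $q$, and that of $g$ up to the
interval $[a',b']$. Later intervals may be wrong, but they are contained in
$[a',b']$. Therefore $j=V_t(q)$ satisfies
$$
 k+\varepsilon n\leq a'n\leq j\leq b'n+1 .
$$
Also $|p|+|q|\leq K(x)+e+\kappa(a,b)\leq2n$. Lemma \ref{lem:blocks} gives a set
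that is $(\kappa(a,b)+e+O(1))$-sufficient and has complexity at most
$b'n+O(1)\leq(b-\varepsilon)n$.
\end{proof}

\section{The optimal rates}

The first consequence determines the coefficient $\nu$ of
\cite[Proposition 5.1]{source} within a factor independent of $c$.

\begin{corollary}\label{cor:rate}
For all large $c$ and each type of model,
$$
 \limsup_{n\to\infty}\ \max_{x\in\bits^n}\frac{l_c(x)-k_0(x)}n
 =\Theta\big(2^{K''(c)-c}\big).
$$
The same holds with $I(x;H)$ in place of $k_0(x)$.
\end{corollary}

\begin{proof}
By \eqref{eq:count}, there are $O(2^{c-K''(c)})$ indices $g$ with
$K''(g)\leq c+\gamma$. For each of them, choose a point common to all the
intervals that it generates with oracle $H'$. Since $K''(c)\leq^+c$, some open
interval $(a,b)\subseteq[0,1]$ of length at least $2^{K''(c)-c-O(1)}$ avoids
these points. Then $\kappa(a,b)>c+\gamma$, and Theorem \ref{th:main}(i) gives
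the lower bound.

For the upper bound let $r=c-K''(c)-s$, where $s$ is a large constant. It is
shown that the upper limit is at most $2^{-r}$. This is trivial for $r<0$.
Otherwise, a fraction $i2^{-r}$ with $0\leq i<2^r$ is described by a shortest
$H'$-program for $c$, a code for $s$, and $r$ more bits. Every interval
$(a,b)\subseteq[0,1]$ longer than $2^{-r}$ contains such a fraction, and so has
$\kappa(a,b)\leq c-s+O(\log s)\leq c-\gamma$. If the upper limit exceeded
$2^{-r}$, there would be such an interval and a sequence of strings with
$k_0(x)/n\to a$ and $l_c(x)/n\to b$. This contradicts Theorem
\ref{th:main}(ii) with $e=0$. The argument for $I(x;H)$ is identical.
\end{proof}

Let $\beta(c)$ be the supremum of $\limsup l_c(x)/n$ over all sequences of
strings with $n\to\infty$ and $I(x;H)=o(n)$.

\begin{corollary}\label{cor:noise}
There is a constant $s$ such that for all large $c$ and each type of model,
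$$
 \frac1{B''(c+s)}\leq\beta(c)\leq\frac1{B''(c-s)} .
$$
Moreover, there is a sequence of strings with $n\to\infty$ whose $c$-sufficient
statistics $Z$, including the minimal ones, all satisfy
$$
 K(Z)\geq\frac{n}{B''(c+s)}-o(n),\qquad I(Z;H)=o(n).
$$
\end{corollary}

\begin{proof}
Let $M=B''(c-s)\geq2$. If $1/M<b\leq1$, then
$\kappa(0,b)\leq^+K''(M)\leq c-s$. For large $s$, Theorem \ref{th:main}(ii)
gives $\beta(c)\leq b$, which proves the upper bound.

Now let $b=1/B''(c+s)$, and let $g$ locate $(0,b)$. Run $g$ with oracle $H'$
until it generates an interval with a positive left endpoint $\rho$. Left
endpoints do not decrease, so $\rho<b$ and $\lceil1/\rho\rceil>B''(c+s)$. Hence
$K''(g)\geq^+c+s$. For large $s$ this gives $\kappa(0,b)\geq c+\gamma$, and
Theorem \ref{th:main}(i) applies with $a=0$. The bound on $I(Z;H)$ follows from
Lemma \ref{lem:SS}.
\end{proof}

In \cite{source}, the inequality between Halting information and $m$-depth has
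constant precision. Both claims made there can be strengthened without losing
this precision.

\begin{proposition}\label{prop:constant}
Let $c,e\geq0$, and let $f$ be any function on the natural numbers. Each of the
following holds for infinitely many $x$ that also satisfy
$I(x;H)\leq^+k_e(x)$:
\begin{enumerate}[(a)]
\item $l_c(x)>f(k_0(x))$, with $k_e(x)$ as large as desired;
\item $l_c(x)\geq k_0(x)+2^{K''(c)-c-O(1)}n$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts, Proposition \ref{prop:skip} is applied with $\lambda\geq e$ and
$K(k,h,c)\leq^+c$. It then gives $I(x;H)\leq^+k<k_e(x)$.

(a) It may be assumed that $f$ is nondecreasing and that $f(k)\geq k$. Take
$2^{c+\gamma_1+1}$ disjoint intervals $[k,f(2k)]$ with $k$ large. Let $u$
encode $c$ and the list of these intervals, and let $n$ be a large odd multiple
of $2^u$. Given $n$, each interval of the list is described, together with $c$,
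by $c+O(1)$ bits. At most $2^{c+\gamma_1}$ numbers $j$ have
$K^H(j)\leq c+\gamma_1$, so Proposition \ref{prop:skip} applies to one of the
intervals. Lemma \ref{lem:depth}(c) gives $k_0(x)\leq2k$, and thus
$l_c(x)>f(2k)\geq f(k_0(x))$.

(b) Let $n_s$ be the number whose binary expansion is $1$ followed by the first
$s$ bits of the characteristic sequence of $H$. It determines $A_s$, so for
each fixed $z$,
\begin{equation}\label{eq:ns}
 K(z|n_s)\leq^+K''(z)\quad\text{for all large }s .
\end{equation}
Theorem 2.2 of \cite{BMSV}, relativized to $H$, states that
$\limsup_sK^H(z|s)=^+K''(z)$. Given $H$, the numbers $s$ and $n_s$ compute each
other. Hence $K^H(c|n_s)\geq^+K''(c)$ for infinitely many $s$. Let $n=n_s$ for
a large such $s$.

By \eqref{eq:count}, fewer than $2^r$ numbers $j$ have $K^H(j)\leq c+\gamma_1$,
where $r\geq0$ is $c-K''(c)$ plus a suitable constant. Let
$w=\lfloor n2^{-r-1}\rfloor$. One of the intervals $[k,h]=[iw,(i+1)w-1]$, with
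$0\leq i<2^r$, contains no such $j$. Applying \eqref{eq:ns} to the finitely
many triples $(c,r,i)$ gives $K(k,h,c)\leq^+K''(c,r,i)\leq^+c$. The resulting
string has $l_c(x)\geq k+w$, and $k_0(x)\leq k+O(\log n)$ by Lemma
\ref{lem:depth}(c).
\end{proof}

The relation between $l_c(x)$ and $I(x;H)$ does not depend on the length being
given.

\begin{proposition}
The statements about $I(x;H)$ and $l_c(x)$ in Theorem \ref{th:main} remain true
for unconditional complexities, where models may contain strings of any lengths.
\end{proposition}

\begin{proof}
Let $\bar K$ be unconditional complexity, and let $u=(n,\bar K(n))$. The proof
of the theorem uses only two properties of the condition: it computes $n$, and,
in Lemma \ref{lem:limit}, it is computable from $n$ with oracle $H$. So the
theorem holds with condition $u$. Removing this condition changes $I(x;H)$ by
$O(\log n)$.

By additivity, $\bar K(x)=^+\bar K(n)+K(x|u)$ and
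$\bar K(Z)\leq^+\bar K(n)+K(Z|u)$. A statistic that is $c$-sufficient given $u$
is therefore unconditionally $(c+O(1))$-sufficient, and its complexity grows by
$O(\log n)$. This transfers (ii).

Conversely, let $Z$ be unconditionally $c$-sufficient for $x$. Let
$w=\sum_{z\in\bits^n}2^{-L_Z(z)}$, and let $P=2^{-L_Z}/w$ on $\bits^n$. The
coding theorem gives $\bar K(n,Z)\leq^+\bar K(Z)-\log w$. By additivity,
$$
 K(P|u)+L_P(x)\leq^+\bar K(n,Z)-\bar K(n)+L_Z(x)+\log w\leq^+K(x|u)+c .
$$
Since also $K(P|u)\leq^+\bar K(Z)$, this transfers (i).
\end{proof}

The rates above are attained along infinitely many lengths; no claim is made
that they are attained at every length. The upper bound of Corollary
\ref{cor:rate} compares the statistic with the Halting information of the whole
string. It does not bound $K^H(Z)$ when most of that information lies outside
the minimal statistic $Z$.

\section{Stable minimal sufficient statistics}

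In \cite{source}, an equivalence with the Halting sequence is obtained by
weakening the definition of sufficiency. An equivalence also holds for ordinary
sufficient statistics, provided that their minimality survives a constant
increase of the slack. With logarithmic precision this is known \cite{VS}. The
proof below is the grouping argument of \cite{VV}, arranged so that no
logarithm of the length appears.

Let $H^{n,j}$ be the binary string that records which programs of length at
most $j$ halt on condition $n$. Its length determines $j$.

\begin{proposition}\label{prop:stable}
Let $Z$ be a $c$-sufficient statistic of $x$, let $p$ be a shortest program for
$Z$, and let $j=|p|$. For each $d\geq1$, at least one of the following holds.
\begin{enumerate}[(a)]
\item $x$ has a probabilistic $(c+2\log d+O(1))$-sufficient statistic $P$ with
$K(P)\leq^+j-d+2\log d$.
\item Given $n$, each of $p$ and $H^{n,j}$ is computed from the other by a
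program of length at most $d+2\log d+O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For all $j$ and $d$, enumerate the halting programs of length at most $j$, and
cut the enumeration into groups of $2^d$. For each complete group, let $P$ be
the average of the semimeasures $2^{-L_{Z'}}$ of its outputs $Z'$, where an
output that is not a model counts as zero. Give $P$ the weight
$d^{-2}2^{d-j}$. As in \eqref{eq:count}, the total weight is at most
$2\sum_dd^{-2}$. So $K(P)\leq^+j-d+2\log d$.

If $p$ is in a complete group, then $L_P(x)\leq L_Z(x)+d$, and (a) holds.
Otherwise fewer than $2^d$ programs are enumerated after $p$. Their number has
a prefix-free code of length $d+2\log d+O(1)$. With this number, $p$ determines
where the enumeration ends, and $H^{n,j}$ determines the position of $p$. So
(b) holds.
\end{proof}

Fix a constant $\Delta$, and choose a constant $d$ so large that (a) implies
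$K(P)<j-\Delta$. If no probabilistic statistic with the slack in (a) is more
than $\Delta$ bits simpler than $Z$, then $p$ and $H^{n,j}$ are equivalent
within constant bounds. The long strings of Corollary \ref{cor:noise} have no
$c$-sufficient statistic that is stable in this sense, because (b) implies
$K^H(Z)=O(\log n)$.

\end{document}
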